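# A Friction Law for the Hybrid Gradient-Projection Algorithm with an Objective Convex Only on the Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid gradient-projection algorithm is designed to select, among the minimizers of $f$ over a closed convex set $C$, the solution $x^*$ of a strongly monotone variational inequality. In general it evaluates $\nabla f$ outside $C$. We study it when $f$ has a Lipschitz gradient on the whole Hilbert space but is convex only on $C$, with steps restricted by the Lipschitz constant on $C$. Every norm limit is a minimizer and satisfies a Coulomb friction law, but it can differ from $x^*$. We give a necessary and sufficient condition for convergence to $x^*$ for all such $f$, and we find the exact worst-case asymptotic error. If $C$ lies in no closed hyperplane and $f$ has a Hessian that is uniformly continuous on bounded sets, then every bounded sequence of iterates converges to $x^*$.

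## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. We are concerned with the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

in which $f$ is convex on $C$, $\nabla f$ is $L$-Lipschitz on $C$, and the solution set $S$ is nonempty. The gradient-projection algorithm of Levitin and Polyak [1],

$$x_{n+1}=\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)),\qquad \lambda_n\in[a,b]\subset(0,2/L), \tag{1.2}$$

converges weakly to a point of $S$. To obtain norm convergence, Xu [2] took a contraction $h:C\to C$ and studied

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)), \tag{1.3}$$

where $\theta_n\to0$ and $\sum\theta_n=\infty$. In the line of Yamada [3] and Tian [4], Tian and Li [5] added a Lipschitz, strongly monotone operator $F$:

$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\mu\theta_nF)\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)). \tag{1.4}$$

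With $G=\mu F-\gamma h$, they obtained norm convergence, under suitable conditions, to the solution of

$$x^*\in S,\qquad \langle Gx^*,z-x^*\rangle\ge0\quad\forall z\in S. \tag{1.5}$$

The iterates of (1.3) stay in $C$, while those of (1.4) need not. In [5] this is handled by an additive closure condition on $C$. What keeps the iterates feasible is $C\pm C\subset C$, and this forces $C$ to be a subspace. Other treatments add a second projection [6] or work with mappings that are nonexpansive on all of $H$ [7]. Nor can one always replace $f$ by a globally convex function with the same constant $L$, as Drori [8] showed.

We therefore ask: *what does (1.4) compute on a general set $C$, when $f$ is smooth outside $C$ but convex only on $C$?*

Bounded iterates are within $O(\theta_{n-1})$ of $C$, so one might expect the values of $f$ outside $C$ to be irrelevant. However, let $C\subset\mathbb R^2$ be the segment from $(1,0)$ to $(0,1)$, and let

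$$f(s,t)=\tfrac12(s-t)(s+t-1).$$

This function vanishes on $C$ and has a $1$-Lipschitz gradient. Take $h=0$ and $\mu F=I$, so that $x^*=(\frac12,\frac12)$ is the minimizer of least norm. Let $\delta_n$ be the first coordinate minus the second of the projected point in (1.4). For $\lambda_n\le1$ we get

$$\delta_{n+1}=(1-\theta_n)\delta_n+\theta_n\lambda_{n+1}.$$

If $\lambda_n\equiv1$, every sequence converges to $(1,0)$, a minimizer of *greatest* norm. If $\lambda_n$ alternates between two values on sufficiently long blocks, there is no limit.

To describe the general situation, suppose that, for some $M>0$ and $0\le\varepsilon\le M$,

$$-\varepsilon\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le M\|x-y\|^2\quad\forall x,y\in H. \tag{1.6}$$

For $\varepsilon=M$ this says that $\nabla f$ is $M$-Lipschitz. Put $\nu=b\sqrt{\varepsilon M}$, and write $d$ for distance and $T$, $N$ for tangent and normal cones. We prove that every norm limit $p$ of (1.4) lies in $S$ and satisfies

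$$d(-Gp,N_S(p))\le\nu\,d(-Gp,T_C(p)). \tag{1.7}$$

The left side is the size of the force $-Gp$ along $S$. The distance on the right is the load with which this force presses against the boundary of $C$. Thus (1.7) is Coulomb's law with friction coefficient $\nu$, and (1.5) is the frictionless case. Our further results are the following.

- A minimizer $p\ne x^*$ can be made a limit, by changing $f$ outside $C$ (allowing the constants in (1.6) to grow) and choosing the start and the parameters, exactly when $-Gp\notin T_C(p)$ (Theorem 3.2).
- Convergence to $x^*$ holds for all such objectives, starts and parameters exactly when $-Gy\in T_C(y)$ at every $y\in C$ other than the solution of the variational inequality over $C$ (Theorem 3.3).
- We compute the worst-case value of $\limsup\|x_n-x^*\|$. The extremal set $C$ is a line (Theorem 3.4). For objectives vanishing on a half-space, with $\varepsilon=M$, the sharp friction coefficient is $\nu/\sqrt2$ (Corollary 3.7).
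- If the Hessian is uniformly continuous on bounded sets and the steps converge, every norm limit solves a corrected variational inequality. The correction vanishes when $C$ lies in no closed hyperplane (Theorem 3.8).

We know of no earlier study of this dependence of the limit on the values of $f$ outside $C$. The tangency condition is classical in the theory of flow-invariant sets [9]. Dry friction is known to arise from finely oscillating energies in mechanics [10], although we use no result from that theory. We impose no summability on $|\theta_{n+1}-\theta_n|$ or $|\lambda_{n+1}-\lambda_n|$. For strongly nonexpansive sequences, such conditions were already removed in [11].

## 2. Preliminaries

For a closed convex set $D$ and $p\in D$, let $T_D(p)$ be the closure of $\{\tau(q-p):\tau\ge0,\ q\in D\}$, and let $N_D(p)$ be its polar cone. Moreau's decomposition gives

$$d(w,N_D(p))=\sup\{\langle w,u\rangle:u\in T_D(p),\ \|u\|\le1\}. \tag{2.1}$$

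Let $E$ be the closed linear span of $C-C$, let $P$ be the orthogonal projection onto $E$, and put $Q=I-P$. Then $E=H$ exactly when $C$ lies in no closed hyperplane. Adding a vector of $E^\perp$ to a point does not change its projection onto $C$. The set of weak cluster points of $\{x_n\}$ is denoted by $\omega_w(x_n)$.

The first lemma is a variant of a standard one [12].

**Lemma 2.1.** *Let $\alpha>0$, $\theta_n>0$, $\theta_n\to0$ and $\sum\theta_n=\infty$. Suppose that $A_n\ge0$, $\delta_n=O(1+\sqrt{A_n})$ and, for large $n$,*

$$A_{n+1}\le(1-\alpha\theta_n)A_n+\theta_n\delta_n+O(\theta_n^2)(1+A_n).$$

*Then $\{A_n\}$ is bounded and $\limsup A_n\le\alpha^{-1}\limsup\delta_n$.*

*Proof.* Young's inequality gives $A_{n+1}\le(1-\alpha\theta_n/2)A_n+O(\theta_n)$ for large $n$, so $\{A_n\}$ is bounded. If $t>\alpha^{-1}\limsup\delta_n$, then eventually $A_{n+1}-t\le(1-\alpha\theta_n)(A_n-t)$. Hence $\limsup A_n\le t$. ∎

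**Lemma 2.2** (see [13, 14]). *Let $f:H\to\mathbb R$ be differentiable and satisfy (1.6).*

(i) *The mapping $\nabla f-\frac{M-\varepsilon}2I$ is $\frac{M+\varepsilon}2$-Lipschitz. In particular, $\nabla f$ is $M$-Lipschitz.*

(ii) *If $f$ is convex on $C$ and $P\nabla f$ is $L$-Lipschitz on $C$, then*

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|P(\nabla f(x)-\nabla f(y))\|^2\quad\forall x,y\in C.$$

*Proof.* By [14, Lemma 2.1], a gradient satisfying $|\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle|\le\ell\|x-y\|^2$ on $H$ is $\ell$-Lipschitz. Applied to $\phi=f-\frac{M-\varepsilon}4\|\cdot\|^2$, this gives (i).

On an open convex set, an $L$-Lipschitz gradient of a convex function is $1/L$-inverse strongly monotone [13], [14, Theorem 2.5]. Apply this in the relative interior of a polytope $D\subset C$ containing $x$ and $y$. By continuity, (ii) holds with $P$ replaced by the projection onto the span of $D-D$. Now take the supremum over $D$. ∎

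**Lemma 2.3.** *Let (1.6) hold with $\varepsilon>0$, and put $m=(M-\varepsilon)/(2\sqrt{\varepsilon M})$. If $x,y\in H$, $\delta=\|x-y\|$ and $\|u\|=1$, then*

$$\langle\nabla f(x)-\nabla f(y+m\delta u),u\rangle\le\sqrt{\varepsilon M}\,\delta.$$

*Proof.* Put $v=x-y-m\delta u$ and $\alpha=\langle x-y,u\rangle$. By Lemma 2.2(i), the left side is at most

$$\sqrt{\varepsilon M}\,\big(m(\alpha-m\delta)+\sqrt{1+m^2}\,\|v\|\big).$$

Moreover, $(1+m^2)\|v\|^2=((1+m^2)\delta-m\alpha)^2-m^2\alpha^2$, and $(1+m^2)\delta-m\alpha\ge0$. Hence $\sqrt{1+m^2}\,\|v\|\le(1+m^2)\delta-m\alpha$, which proves the claim. ∎

**Lemma 2.4** (see [15] and [16, Proposition 3.2, Theorem 3.4]). *Values $\psi(x)\in\mathbb R$ and gradients $g(x)\in H$ prescribed on a set $D\subset H$ belong to a function on $H$ with $1$-Lipschitz gradient if and only if, for all $x,y\in D$,*

$$\big|\psi(x)-\psi(y)-\tfrac12\langle g(x)+g(y),x-y\rangle\big|\le\tfrac14\|x-y\|^2-\tfrac14\|g(x)-g(y)\|^2.$$

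## 3. Main Results

We work under the following assumptions.

**(A)** The function $f:H\to\mathbb R$ is differentiable, satisfies (1.6), and is convex on $C$. The mapping $P\nabla f$ is $L$-Lipschitz on $C$, where $L>0$, and $S\ne\emptyset$.

**(B)** The mapping $h:H\to H$ is $\rho$-Lipschitz, $F:C\to H$, and $\gamma,\mu>0$. On $C$, the operator $G=\mu F-\gamma h$ is $\Lambda$-Lipschitz and $\sigma$-strongly monotone, where $\sigma>0$.

**(C)** The parameters satisfy $\lambda_n\in[a,b]\subset(0,2/L)$, $\theta_n\in(0,1]$, $\theta_n\to0$ and $\sum\theta_n=\infty$.

As in [5], the steps are restricted by the Lipschitz constant on $C$, and not by $M$. Let $\{x_n\}$ be generated by (1.4) from $x_0\in H$. Put

$$V_\lambda=\operatorname{Proj}_C(I-\lambda\nabla f),\quad y_n=V_{\lambda_n}x_n,\quad e_n=\|x_n-y_n\|,\quad w_n=\gamma h(x_n)-\mu Fy_n.$$

Then

$$x_{n+1}=y_n+\theta_nw_n,\qquad\|w_n+Gy_n\|\le\gamma\rho e_n. \tag{3.1}$$

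In particular, $\{x_n\}$ is bounded if $C$ is bounded. In the proofs we assume $\varepsilon>0$, since the theorems for $\varepsilon=0$ follow on letting $\varepsilon\downarrow0$.

The mapping $V_\lambda$ need not be nonexpansive outside $C$. The next proposition supplies the estimates that replace this property.

**Proposition 3.1.** *Let $\varepsilon>0$. There are constants $c,K>0$ such that the following hold.*

(i) *For $x\in H$, $y\in C$, $z\in S$ and $\lambda\in[a,b]$,*

$$\|V_\lambda x-z\|^2+c\|x-V_\lambda x\|^2\le\|x-z\|^2+2\lambda\langle\nabla f(x)-\nabla f(y),z-y\rangle+K\|x-y\|^2.$$

(ii) *The left side in (i) is also at most $\|x-z\|^2+2\nu\,d(x,C)\|x-z\|+K\,d(x,C)^2$.*

(iii) *If $\{x_n\}$ is bounded, then $f(y_n)\to\min_Cf$, $e_n\to0$ and $\omega_w(x_n)\subset S$.*

(iv) *Put $r_n=\|y_n-x^*\|$, $A_n=r_n^2+ce_n^2$, $\zeta_n=\max\{0,\langle Gx^*,x^*-y_n\rangle\}$ and $D_n=r_n\,d(y_n-\theta_nGy_n,C)$. Then*

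$$A_{n+1}\le r_n^2+\tfrac c2e_n^2-2\theta_n(\sigma r_n^2-\zeta_n)+2\nu D_n+O(\theta_n^2)(1+A_n). \tag{3.2}$$

*Moreover, $\zeta_n=O(\sqrt{A_n})$, and $\zeta_n\to0$ if $\{A_n\}$ is bounded.*

*Proof.* (i) Put $g=P(\nabla f(x)-\nabla f(z))$, $g'=P(\nabla f(y)-\nabla f(z))$ and $\delta=\|x-y\|$. Then $\|g-g'\|\le M\delta$. Since $V_\lambda z=z$ and the projection is firmly nonexpansive,

$$\|V_\lambda x-z\|^2+\|x-V_\lambda x-\lambda g\|^2\le\|x-z\|^2-2\lambda\langle g,x-z\rangle+\lambda^2\|g\|^2. \tag{3.3}$$

By Lemma 2.2(ii) and the inequality $\|g'\|^2\ge\|g\|^2-2M\delta\|g\|$,

$$\begin{aligned}\langle g,x-z\rangle&=\langle g,x-y\rangle+\langle g',y-z\rangle-\langle g-g',z-y\rangle\\&\ge L^{-1}\|g\|^2-(1+2M/L)\delta\|g\|-\langle\nabla f(x)-\nabla f(y),z-y\rangle.\end{aligned}$$

Choose $\beta\in(0,1]$ with $2\beta\le2/(bL)-1$, and put $K_0=(1+2M/L)^2/\beta$. By Young's inequality, the right side of (3.3) is at most

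$$\|x-z\|^2+2\lambda\langle\nabla f(x)-\nabla f(y),z-y\rangle-\beta\lambda^2\|g\|^2+K_0\delta^2.$$

Since $\|x-V_\lambda x-\lambda g\|^2+\beta\lambda^2\|g\|^2\ge\frac\beta2\|x-V_\lambda x\|^2$, we obtain (i) with $c=\beta/2$ and any $K\ge K_0$.

(ii) Put $\bar y=\operatorname{Proj}_Cx$, $\delta=d(x,C)$ and $r=\|z-\bar y\|\le\|x-z\|$. If $r\le m\delta$, apply (i) with $y=z$. Otherwise put $u=(z-\bar y)/r$ and apply (i) with $y=\bar y+m\delta u\in C$. Then $z-y=(r-m\delta)u$, so Lemma 2.3 bounds the inner product by $\sqrt{\varepsilon M}\,\delta r$. In both cases $\|x-y\|\le(1+m)\delta$, so $K=(1+m)^2K_0$ suffices.

(iii) Put $\phi=f-\min_Cf$ and $v_n=V_{\lambda_{n+1}}y_n$. The mappings $V_\lambda$ are $(1+bM)$-Lipschitz and fix the points of $S$. Hence all these sequences are bounded, and $\|y_{n+1}-v_n\|\to0$ by (3.1). The descent lemma on $C$, convexity and the projection inequality give

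$$f(v_n)\le f(q)+\lambda_{n+1}^{-1}\langle y_n-v_n,v_n-q\rangle+\tfrac L2\|v_n-y_n\|^2\quad\forall q\in C.$$

Taking $q=y_n$ and then $q=x^*$, we get

$$\phi(v_n)+(1/b-L/2)\|v_n-y_n\|^2\le\phi(y_n),\qquad\phi(v_n)=O(\|v_n-y_n\|).$$

Thus $\phi(v_n)+c'\phi(v_n)^2\le\phi(y_n)$ for some $c'>0$. The sequences $\phi(v_n)$ and $\phi(y_n)$ have the same finite upper limit, which must therefore be zero. It follows that $\|v_n-y_n\|\to0$, and so $e_{n+1}\to0$. Weak lower semicontinuity of $f$ on $C$ gives $\omega_w(x_n)\subset S$.

(iv) We have $\langle Gy_n,y_n-x^*\rangle\ge\sigma r_n^2-\zeta_n$ and $d(x_{n+1},C)\le\theta_n\|w_n\|$. By (3.1),

$$\|x_{n+1}-x^*\|^2\le r_n^2-2\theta_n(\sigma r_n^2-\zeta_n)+2\gamma\rho\theta_ne_nr_n+\theta_n^2\|w_n\|^2,$$

$$d(x_{n+1},C)\|x_{n+1}-x^*\|\le D_n+\gamma\rho\theta_ne_nr_n+\theta_n^2\|w_n\|^2.$$

Insert these in (ii), and use $\|w_n\|^2=O(1+A_n)$ and

$$2(1+\nu)\gamma\rho\theta_ne_nr_n\le\tfrac c2e_n^2+O(\theta_n^2)r_n^2.$$

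This proves (3.2). Clearly $\zeta_n\le\|Gx^*\|\sqrt{A_n}$. If $\{A_n\}$ is bounded, then so is $\{x_n\}$, and $\zeta_n\to0$ by (iii) and (1.5). ∎

Our first theorem identifies the possible limits.

**Theorem 3.2.** *Assume (A)–(C).*

(i) *If $x_n\to p$, then $p\in S$ and the friction law (1.7) holds. In particular, either $p=x^*$ or $-Gp\notin T_C(p)$.*

(ii) *Conversely, let $p\in S$, $-Gp\notin T_C(p)$ and $\lambda_n\equiv\lambda$. Then there are a function $\tilde f$ with Lipschitz gradient on $H$, a nonempty open set $U$ and a number $\bar\theta>0$ with the following properties. The values and gradients of $\tilde f$ and $f$ agree on $C$, and algorithm (1.4) for $\tilde f$ converges to $p$ whenever $x_0\in U$ and $\sup_n\theta_n\le\bar\theta$.*

*Proof.* Put $w=-Gp$ and $T=T_C(p)$.

(i) By Proposition 3.1(iii), $y_n\to p\in S$ and $w_n\to w$. For $q\in C$ and $\tau\ge0$, the point $q_n=y_n+\tau\theta_n(q-y_n)$ lies in $C$ for large $n$, and

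$$(x_{n+1}-q_n)/\theta_n\to w-\tau(q-p). \tag{3.4}$$

Hence $\limsup d(x_{n+1},C)/\theta_n\le d(w,T)$. For $z\in S$, Proposition 3.1(ii) now gives

$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2-2\theta_n\big[\langle w,z-p\rangle-\nu\,d(w,T)\|z-p\|\big]+o(\theta_n).$$

Since $\sum\theta_n=\infty$, the bracket cannot be positive. By (2.1), this is (1.7). If $w\in T$, then (1.7) gives $w\in N_S(p)$, that is, $p=x^*$.

(ii) Put $\hat w=w/\|w\|$ and $\delta=d(\hat w,T)/3>0$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\delta^2]$ and to $0$ on $[4\delta^2,\infty)$. For $x\ne p$ define

$$\varphi(x)=\chi\Big(\Big\|\frac{x-p}{\|x-p\|}-\hat w\Big\|^2\Big),\qquad B(x)=f(p)+\langle\nabla f(p),x-p\rangle+\frac{\|x-p\|^2}{2\lambda}-f(x).$$

Let $\tilde f=f+\varphi B$, with $\tilde f(p)=f(p)$.

Write $r=\|x-p\|$. Then $B=O(r^2)$, $\nabla B=O(r)$, $\nabla\varphi=O(r^{-1})$ and $\nabla^2\varphi=O(r^{-2})$, and $\nabla B$ is Lipschitz. Thus $\nabla(\varphi B)$ is continuous at $p$, vanishes there, and has uniformly bounded local Lipschitz constants elsewhere. It is therefore Lipschitz on $H$. Since $C\subset p+T$, the function $\varphi$ vanishes near each point of $C\setminus\{p\}$. So $\tilde f$ and $f$ agree to first order on $C$.

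Let $W$ be the open cone of points $x\ne p$ with $\|(x-p)/\|x-p\|-\hat w\|<\delta$. For $x\in W$,

$$\operatorname{Proj}_C(x-\lambda\nabla\tilde f(x))=\operatorname{Proj}_C(p-\lambda\nabla f(p))=p.$$

Choose $r_0>0$ so that $W$ contains the closed ball with center $p+w$ and radius $\gamma\rho r_0$. Let $U=\{x\in W:\|x-p\|<r_0\}$ and $0<\bar\theta<r_0/(\|w\|+\gamma\rho r_0)$. If $x_n\in U$, then $y_n=p$ and $\|w_n-w\|\le\gamma\rho r_0$, so $x_{n+1}=p+\theta_nw_n\in U$. By induction this holds for all $n$, and $x_n\to p$. ∎

When $h$ is constant, the points $x_s=p+sw$ also solve the implicit equation $x_s=s\gamma h(x_s)+(I-s\mu F)V_\lambda x_s$ of [5] for $\tilde f$. So the implicit scheme admits these false limits too.

We can now state the exact replacement for the condition $C\pm C\subset C$. Let $x_C$ be the unique point of $C$ with $-Gx_C\in N_C(x_C)$.

**Theorem 3.3.** *Fix $C$ and operators satisfying (B). The following are equivalent.*

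(a) *For every $f$ satisfying (A), with any constants, all parameters satisfying (C), and every $x_0$, the sequence (1.4) converges in norm to the solution of (1.5).*

(b) *$-Gy\in T_C(y)$ for every $y\in C\setminus\{x_C\}$.*

*Proof.* If (b) fails at $p$, apply Theorem 3.2(ii) to $f=0$. The resulting function satisfies (A) with $S=C$ and $x^*=x_C\ne p$. Hence (a) fails.

Assume (b). Put $q_n=\operatorname{Proj}_C(y_n-\theta_nGy_n)$ and $v_n=y_n-\theta_nGy_n-q_n$. Then $v_n\in N_C(q_n)$ and $D_n=r_n\|v_n\|$. Both $\|v_n\|$ and $\|q_n-y_n\|$ are at most $\theta_n\|Gy_n\|$.

If $q_n\ne x_C$, then $\langle v_n,Gq_n\rangle\ge0$ by (b), and hence

$$\|v_n\|^2=\langle v_n,y_n-q_n\rangle-\theta_n\langle v_n,Gy_n\rangle\le\theta_n\langle v_n,Gq_n-Gy_n\rangle.$$

So $D_n\le\Lambda\theta_n^2r_n\|Gy_n\|$. If $q_n=x_C$, then $D_n\le\theta_n\|x_C-x^*\|\|Gy_n\|+\theta_n^2\|Gy_n\|^2$.

Put $\iota_n=0$ in the first case and $\iota_n=\|x_C-x^*\|\|Gy_n\|$ in the second. For large $n$, (3.2) gives

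$$A_{n+1}\le(1-2\sigma\theta_n)A_n+2\theta_n(\zeta_n+\nu\iota_n)+O(\theta_n^2)(1+A_n).$$

By Lemma 2.1, $\{A_n\}$ is bounded, so $\zeta_n\to0$. If $q_n=x_C$ infinitely often, then $x_C\in S$ by Proposition 3.1(iii), and hence $x_C=x^*$. In either event $\iota_n=0$ for large $n$. Lemma 2.1 now gives $A_n\to0$, so $x_n\to x^*$. ∎

Condition (b) holds for (1.3), where $-Gy=h(y)-y$. It also holds when $C$ is a subspace invariant under $h$ and $F$. Without it, the error can still be bounded, and the best bound is explicit.

**Theorem 3.4.** *Assume (A)–(C), and put $k=\sqrt{\Lambda^2-\sigma^2}$. If $\nu k<\sigma$, then $\{x_n\}$ is bounded and*

$$\limsup_{n\to\infty}\|x_n-x^*\|\le R:=\frac{\nu\|Gx^*\|}{\sigma-\nu k}. \tag{3.5}$$

*Both the bound and the threshold are exact. For all values of $\varepsilon,M,b,\sigma,\Lambda$ and $\|Gx^*\|>0$, there is an example in $\mathbb R^2$ in which equality holds if $\nu k<\sigma$, and $\|x_n\|\to\infty$ if $\nu k\ge\sigma$.*

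*Proof.* (1) We first show that

$$D_n\le\theta_n\big(\|Gx^*\|r_n+kr_n^2+\zeta_n\big)+\theta_n^2\|Gy_n\|^2. \tag{3.6}$$

This is clear if $r_n\le\theta_n\|Gy_n\|$. Otherwise put $u=(y_n-x^*)/r_n$ and $t=\langle Gy_n,u\rangle$. The vector $Gy_n-Gx^*$ has norm at most $\Lambda r_n$, and its component along $u$ is at least $\sigma r_n$. Hence $t\ge-\zeta_n/r_n$, and the part of $Gy_n$ orthogonal to $u$ has norm at most $\|Gx^*\|+kr_n$.

The point $y_n-\theta_n\max\{t,0\}u$ lies in $[x^*,y_n]\subset C$. Its distance from $y_n-\theta_nGy_n$ is at most $\theta_n(\|Gx^*\|+kr_n+\zeta_n/r_n)$. This proves (3.6).

(2) Put $\alpha=\sigma-\nu k$ and suppose that $\alpha>0$. Insert (3.6) in (3.2), and use $2(r_n^2-Rr_n)\ge r_n^2-R^2$. For large $n$,

$$A_{n+1}\le(1-\alpha\theta_n)A_n+\theta_n\big(\alpha R^2+2(1+\nu)\zeta_n\big)+O(\theta_n^2)(1+A_n).$$

By Lemma 2.1, $\{A_n\}$ is bounded. Hence $\zeta_n\to0$, $e_n\to0$ and $\limsup A_n\le R^2$. This gives (3.5).

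(3) For sharpness, take $C=\mathbb R\times\{0\}$, $h=0$, $\lambda_n\equiv b$, $g_0>0$ and

$$f(t,v)=\sqrt{\varepsilon M}\,tv+\tfrac{M-\varepsilon}2v^2,\qquad G(t,0)=(\sigma t,\ kt+g_0).$$

The Hessian has eigenvalues $-\varepsilon$ and $M$. Both $f$ and $P\nabla f$ vanish on $C$, so any $L>0$ is allowed. Here $x^*=0$ and $\|Gx^*\|=g_0$. Writing $y_n=(t_n,0)$, we compute

$$t_{n+1}=t_n+\theta_n(\nu g_0-\alpha t_n).$$

If $\alpha>0$, then $t_n\to R$ from every start. If $\alpha\le0$, then $\nu>0$, and $x_0=0$ gives $t_n\to\infty$. ∎

With $h\equiv u_0$, $F=I$ and $\gamma=\mu=1$, algorithm (1.4) becomes

$$x_{n+1}=\theta_nu_0+(1-\theta_n)V_{\lambda_n}x_n. \tag{3.7}$$

Here $k=0$, which gives the following.

**Corollary 3.5.** *Under (A) and (C), the sequence (3.7) is bounded and $\limsup\|x_n-\operatorname{Proj}_Su_0\|\le\nu\,d(u_0,S)$. The coefficient $\nu$ cannot be lowered in general.*

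The extremal set above has no interior. We next refine the friction law when $E=H$ and the objective is linear on $C$.

**Theorem 3.6.** *Assume (B) and (C), with $\lambda_n\equiv\lambda$, and let $E=H$. Let $\xi\in H$, let $S$ be the set of minimizers of $\langle\xi,\cdot\rangle$ on $C$, and let $p\in S$. Put $w=-Gp$, $T=T_C(p)$ and*

$$\Gamma=\{g\in H:4\|g\|^2\le d(w+g,T)^2+d(w-g,T)^2\}.$$

(i) *If $f=\langle\xi,\cdot\rangle$ on $C$, $\nabla f$ is $M$-Lipschitz on $H$, and $x_n\to p$, then*

$$w\in N_S(p)+\lambda M\,\Gamma. \tag{3.8}$$

(ii) *Conversely, assume (3.8). Suppose that $h$ is constant, and that $C$ is a polyhedron or $\xi=0$. Then for every $M'>M$ there are a function $f$ with $M'$-Lipschitz gradient, equal to $\langle\xi,\cdot\rangle$ on $C$, a nonincreasing sequence $\{\theta_n\}$ satisfying (C), and a point $x_0$ for which $x_n\to p$.*

*Proof.* Consider the value $\psi_0$ and gradient $g$ at a point $x$, and zero value and gradient at a point $q$. The inequality of Lemma 2.4 for this pair reads

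$$2\|g\|^2-\|x-q-g\|^2\le4\psi_0\le\|x-q+g\|^2-2\|g\|^2. \tag{3.9}$$

Also, $g\in\Gamma$ exactly when

$$2\|g\|^2\le\|v\|^2+\|v'\|^2+2\langle g,v-v'\rangle \tag{3.10}$$

for all $v,v'\in w-T$. Thus $\Gamma$ is an intersection of closed balls containing $0$, so it is convex and weakly compact.

(i) Since $E=H$, we have $\nabla f=\xi$ on $C$. The function $\psi=(f-\langle\xi,\cdot\rangle)/M$ has a $1$-Lipschitz gradient and vanishes to first order on $C$. The sequence $g_n=\nabla\psi(x_{n+1})/\theta_n$ is bounded.

Apply (3.9) at $x=x_{n+1}$, with one point of $C$ in the upper bound and another in the lower bound. It follows that $g_n$ satisfies (3.10) for all $v,v'\in(x_{n+1}-C)/\theta_n$. By (3.4) and weak lower semicontinuity of the norm, every weak cluster point of $\{g_n\}$ lies in $\Gamma$.

For $z\in S$, Proposition 3.1(i) with $x=x_{n+1}$ and $y=y_n$ gives

$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2-2\theta_n\langle w-\lambda Mg_n,z-p\rangle+o(\theta_n).$$

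So $\liminf\langle w-\lambda Mg_n,z-p\rangle\le0$. By homogeneity and continuity,

$$\min_{g\in\Gamma}\langle w-\lambda Mg,u\rangle\le0\quad\forall u\in T_S(p).$$

If the weakly compact convex set $w-\lambda M\Gamma$ missed $N_S(p)$, strong separation would contradict this inequality. Hence (3.8) holds.

(ii) Under either hypothesis, $N_S(p)=N_C(p)+\mathbb R_+\xi$; for a polyhedron this is Farkas' lemma. Write

$$w-\lambda Mg=v+\alpha\xi,\qquad g\in\Gamma,\quad v\in N_C(p),\quad\alpha\ge0.$$

Since $g\in\Gamma$, some $\psi_0$ satisfies (3.9) with $x=w$ for all $q\in T$. By Lemma 2.4 there is a function $\psi$ with $1$-Lipschitz gradient that vanishes to first order on $T$ and has $\nabla\psi(w)=g$. (If $w\in T$, then $g=0$, and we take $\psi=0$.) In particular, $|\psi(x)|\le\|x\|^2/2$ and $\|\nabla\psi(x)\|\le\|x\|$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For large $\ell$ put

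$$\psi_\ell(x)=\chi(\ell^{-1}\log\|x\|)\,\psi(x),\qquad\psi_\ell(0)=0.$$

The first two derivatives of the cutoff are $O(1/(\ell\|x\|))$ and $O(1/(\ell\|x\|^2))$. Hence $\nabla\psi_\ell$ is $(1+O(1/\ell))$-Lipschitz, and $\nabla\psi_\ell(w)=g$ for large $\ell$. With $s_j=e^{-4\ell j}$, define

$$f(x)=\langle\xi,x\rangle+M\sum_{j\ge1}s_j^2\,\psi_\ell\big((x-p)/s_j\big).$$

The terms are supported in disjoint annuli and vanish on $C\subset p+T$. Their sum is $O(\|x-p\|^2)$, with gradient $O(\|x-p\|)$. For large $\ell$, therefore, $\nabla f$ is $M'$-Lipschitz and $s_1\alpha\le\lambda$. Since $-\xi\in N_C(p)$,

$$p+s_jw-\lambda\nabla f(p+s_jw)=p+s_jv-(\lambda-s_j\alpha)\xi\in p+N_C(p).$$

Thus $V_\lambda(p+s_jw)=p$. Let $\theta_n$ run through $s_1,s_2,\dots$, repeating $s_j$ exactly $\lceil1/s_j\rceil$ times, and let $x_0=p+s_1w$. Then $x_{n+1}=p+\theta_nw\to p$. ∎

**Corollary 3.7.** *Let $C$ be a closed half-space, let $u_0\notin C$, and consider (3.7) under (C) with $\lambda_n\equiv\lambda$. If $f$ vanishes on $C$ and has an $M$-Lipschitz gradient, then every norm limit $p$ satisfies*

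$$p\in\partial C,\qquad\|p-\operatorname{Proj}_Cu_0\|\le\frac{\lambda M}{\sqrt2}\,d(u_0,C).$$

*Every $p\in\partial C$ satisfying the strict inequality is a limit for some such $f$, some $x_0$ and some nonincreasing $\{\theta_n\}$ satisfying (C).*

*Proof.* Apply Theorem 3.6 with $\xi=0$ and $w=u_0-p\ne0$. At an interior point, $\Gamma=N_S(p)=\{0\}$, so (3.8) fails. At a boundary point, split $g$ into its part $g_T$ parallel to $\partial C$ and its normal coordinate $g_N$. Then

$$\Gamma=\{g:2\|g_T\|^2+g_N^2\le d(u_0,C)^2\}.$$

The part of $w$ parallel to $\partial C$ is $\operatorname{Proj}_Cu_0-p$. So (3.8) is equivalent to the stated inequality; for sufficiency take $g_N=0$. For the last assertion, use part (ii) with a slightly smaller constant in place of $M$. ∎

Thus false limits occur on a half-space for arbitrarily small $\lambda M$, with constant steps and monotone weights. Finally, we show how a continuous second derivative changes the answer.

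**Theorem 3.8.** *Assume (A)–(C). Suppose that $\nabla^2f$ exists and is uniformly continuous on bounded sets, that $\lambda_n\to\lambda$, and that $\{x_n\}$ is bounded. Put*

$$G_\lambda y=Gy-\lambda\nabla^2f(y)\,QGy,\qquad y\in C.$$

*If $x_n\to p$, then*

$$p\in S,\qquad\langle G_\lambda p,z-p\rangle\ge0\quad\forall z\in S. \tag{3.11}$$

*If $G_\lambda$ is strongly monotone on $C$, then $\{x_n\}$ converges in norm to the unique solution of (3.11).*

*Proof.* (1) Fix $z\in S$. We claim that

$$P\nabla^2f(y_n)(z-y_n)\to0. \tag{3.12}$$

The projection inequality gives $\lambda_n\langle\nabla f(x_n),y_n-z\rangle\le e_n\|y_n-z\|$. Also $e_n\to0$ and $\langle\nabla f(z),y_n-z\rangle\ge0$. Hence the nonnegative numbers $\beta_n=\langle\nabla f(y_n)-\nabla f(z),y_n-z\rangle$ tend to zero. Monotonicity along $[z,y_n]$ and Lemma 2.2(ii) give

$$\|P(\nabla f(y)-\nabla f(z))\|^2\le L\beta_n\quad\forall y\in[z,y_n].$$

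Therefore $P[\nabla f(y_n+t(z-y_n))-\nabla f(y_n)]\to0$ for each fixed $t\in(0,1]$. By uniform continuity, this vector equals $tP\nabla^2f(y_n)(z-y_n)+o(t)$, uniformly in $n$. Divide by $t$, let $n\to\infty$, and then let $t\to0$. This proves (3.12).

(2) By (3.1), $x_{n+1}=y_n-\theta_nGy_n+o(\theta_n)$, and so

$$\nabla f(x_{n+1})-\nabla f(y_n)=-\theta_n\nabla^2f(y_n)(PGy_n+QGy_n)+o(\theta_n).$$

Since the Hessian is symmetric, (3.12) gives $\langle\nabla^2f(y_n)PGy_n,z-y_n\rangle\to0$. Proposition 3.1(i) with $x=x_{n+1}$ and $y=y_n$ now yields

$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2-2\theta_n\langle G_\lambda y_n,y_n-z\rangle+o(\theta_n). \tag{3.13}$$

If $x_n\to p$, then $p\in S$, and (3.11) follows from (3.13) because $\sum\theta_n=\infty$.

(3) Suppose that $G_\lambda$ is $\sigma_1$-strongly monotone on $C$. It is also continuous, so (3.11) has a unique solution, which we take as $z$. Then

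$$\langle G_\lambda y_n,y_n-z\rangle\ge\sigma_1\|y_n-z\|^2+\langle G_\lambda z,y_n-z\rangle.$$

The last term has nonnegative lower limit by Proposition 3.1(iii). Applying Lemma 2.1 to (3.13) gives $y_n\to z$, and hence $x_n\to z$. ∎

The convergence of $\{\lambda_n\}$ was used only in the term containing $Q$. Taking $Q=0$, we obtain the following.

**Corollary 3.9.** *Assume (A)–(C). Suppose that $C$ lies in no closed hyperplane and that $\nabla^2f$ exists and is uniformly continuous on bounded sets. Then every bounded sequence (1.4) converges in norm to $x^*$. Boundedness is automatic if $C$ is bounded or $\nu k<\sigma$.*

By Corollary 3.7, the hypothesis on the Hessian cannot be replaced by Lipschitz continuity of the gradient. The example in the introduction shows that the hypothesis on $C$ cannot be dropped. That example is a case of our last result, which follows from Corollary 3.5 and Theorem 3.8.

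**Corollary 3.10.** *Assume (A) and (C), let $f$ be quadratic with Hessian $A$, and let $\lambda_n\to\lambda$. Then the sequence (3.7) converges in norm to*

$$\operatorname{Proj}_S\big(u_0-\lambda AQ(u_0-q)\big),$$

*where $q$ is any point of $C$.*
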